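\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\jx}{\langle\xi\rangle}
\title{Sharp Error Bounds for Constrained Optimal Smoothing\\ and its Bayesian Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Bay and Grammont proved that the Maximum A Posteriori (MAP) estimator of a piecewise linear Gaussian process under convex constraints converges to the constrained smoothing function in a Reproducing Kernel Hilbert Space (RKHS). We determine the worst-case rate of this convergence for Mat\'ern kernels of every smoothness $\nu>0$. On any grid of mesh $\delta$, the error is $O(\delta^{\min(\nu,1/2)})$, uniformly over a class of constraints that contains bounds, monotonicity, convexity and their combinations. The exponent is optimal over this class for every $\nu$. The previous bound, due to Grammont, Bachoc and L\'opez-Lopera, has half this exponent and contains a further term whose decay was left open. We also treat other kernels, including the Gaussian one, and show that Lipschitz continuity of the kernel alone gives no rate.
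\bigskip

\noindent{\bf Keywords: smoothing; shape constraints; Reproducing Kernel Hilbert Space; Mat\'ern kernel; Bayesian estimation; rate of convergence}

\section{Introduction}

Let $E$ be the space of continuous real functions on $[0,1]$ with the supremum norm, and let $H\subset E$ be the RKHS of a continuous kernel $K$. From observations $(x_i,y_i)\in[0,1]\times\RR$, optimal smoothing selects the minimizer of
\begin{equation}\label{J}
J(u)=\|u\|_H^2+R(u),\qquad R(u)=\frac1{\sigma^2}\sum_{i=1}^n(u(x_i)-y_i)^2 .
\end{equation}
Kimeldorf and Wahba \cite{KW} identified this function with the posterior mean of a Gaussian process of covariance $K$ observed with noise.

Suppose now that $u$ must lie in a closed convex set $C\subset E$, and let $\uh$ minimize $J$ over $H\cap C$. This problem, studied by Micchelli and Utreras \cite{MU}, has in general no explicit solution. Bay and Grammont \cite{BG} replaced the process by its piecewise linear interpolant on a grid of mesh $\delta_N$. They proved that the MAP estimator $\uh_N$ of the constrained model converges uniformly to $\uh$, for nested grids containing the $x_i$. See also \cite{GMB}, and \cite{BGM} for noise-free data. Their proof uses weak compactness and gives no rate.

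The closest work to ours is that of Grammont, Bachoc and L\'opez-Lopera \cite{GBL}, who assume that $K$ is $\beta$-H\"older with $0<\beta\le1$. Let $\alpha_N$ be the distance from the kernel interpolant $\rho_N\uh_N$ of $\uh_N$ to the constraint set. They obtain $\|\uh_N-\uh\|_E=O(\delta_N^{\beta/4})$ when $\alpha_N=0$. Otherwise their bound also depends on $\alpha_N$, and they leave its rate of decay as an open problem.

Rates are known for other discretizations, in semi-infinite programming \cite{Still} and for tightened derivative constraints in an RKHS \cite{AS}. These rely on regular constraint functionals and on a constraint qualification. For a Mat\'ern kernel, however, the monotone cone has empty interior in $H$ when $\nu\le1$, and so does the convex cone when $\nu\le2$.

Our aim is to find the rate without such conditions. A Mat\'ern kernel has H\"older exponent $\beta=\min(2\nu,1)$. We prove in Theorem \ref{main} that
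\begin{equation}\label{bound}
\|\uh_N-\uh\|_E^2+\|\rho_N\uh_N-\uh\|_H^2\le c\Big(1+\frac n{\sigma^2}\Big)J(\uh)\,\delta_N^{\beta},
\end{equation}
where $c$ depends only on $K$. The set $C$ is any closed convex set that is stable under linear interpolation and under rescaled restriction to subintervals. The grid is arbitrary and need not contain the $x_i$. Thus the error and $\alpha_N$ are both $O(\delta_N^{\beta/2})$. Theorem \ref{sharp} shows that the exponent in (\ref{bound}) is optimal in each of the two norms.

The proof builds, from the nodal values of a function, an element of $H$ that has the same shape and whose squared norm is larger by a factor of at most $1+O(\delta_N)$. The use of regularizations that preserve a convex set goes back to Brezis and Stampacchia \cite{BS}, and our comparison of energies under one-sided changes of variable follows the spirit of Savar\'e \cite{Sav}.

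Section 2 gives the hypotheses, Section 3 the construction and Section 4 the error bound. Section 5 proves optimality. Section 6 treats other kernels and shows that no rate exists in the full generality of \cite{GBL}. Section 7 returns to the MAP estimator.

\section{Framework of Shape-Constrained Smoothing}

A subdivision is a finite set $\Delta\subset[0,1]$ containing $0$ and $1$, and $\pi_\Delta$ denotes piecewise linear interpolation on it. We call $C$ a \emph{shape set} if
\begin{gather}
C\text{ is closed and convex in }E,\text{ and }H\cap C\ne\emptyset,\label{C1}\tag{C1}\\
\pi_\Delta(C)\subset C\text{ for every subdivision }\Delta,\label{C2}\tag{C2}\\
u(a+(b-a)\,\cdot\,)\in C\text{ for all }u\in C\text{ and }0\le a<b\le1.\label{C3}\tag{C3}
\end{gather}
These properties hold for constant bounds $a\le u\le b$, monotonicity, convexity, concavity, and bounds on the Lipschitz constant or on the total variation $\TV(u)$. They also hold for combinations of these constraints, always provided that the set meets $H$. Under (\ref{C1}), strong convexity of $J$ gives a unique minimizer $\uh$ on $H\cap C$.

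Write $\jx=1+|\xi|$. Our main hypothesis on the kernel is that, for some $\nu>0$,
\begin{equation}\label{K}\tag{K}
\begin{gathered}
K(x,x')=\int_\RR e^{i(x-x')\xi}S(\xi)\,d\xi,\quad S\text{ even and nonincreasing on }[0,\infty),\\
S(\xi)\asymp\jx^{-2\nu-1},\quad\text{and }K(x,x')=Ae^{-|x-x'|/\ell}\text{ with }A,\ell>0\text{ if }\nu=1/2 .
\end{gathered}
\end{equation}
Every Mat\'ern kernel satisfies (\ref{K}), since its spectral density is a multiple of $(\ell^{-2}+\xi^2)^{-\nu-1/2}$. Under (\ref{K}) we set
\[
s=\nu+\tfrac12,\qquad\beta=\min(2\nu,1).
\]
Up to the end of Section 5, the constants $c$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on $K$, unless stated otherwise.

We recall some standard consequences of (\ref{K}). Normalize the Fourier transform by $u(x)=\int e^{ix\xi}\F u(\xi)\,d\xi$. The RKHS $\HH$ of $K$ on the whole line is the Sobolev space $W^{s,2}(\RR)$, with norm $\|u\|^2=\int|\F u|^2/S$ and inner product $\langle\cdot,\cdot\rangle$. Restriction to $[0,1]$ is a contraction from $\HH$ onto $H$. Each $u\in H$ has a unique \emph{minimal extension}, which has the same norm and is orthogonal to
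\[
\HH_0=\{u\in\HH:u=0\text{ on }[0,1]\}
\]
(see \cite{Aron}). A change of variable gives, for $b>0$,
\begin{equation}\label{dil}
\|u(a+b\,\cdot)\|^2=\frac1b\int\frac{|\F u(\xi)|^2}{S(b\xi)}\,d\xi .
\end{equation}
For $b\le1$ this is at most $\|u\|^2/b$, by monotonicity of $S$. Finally $K$ is $\beta$-H\"older, so that
\begin{equation}\label{holder}
|u(x)-u(x')|^2\lesssim|x-x'|^\beta\|u\|_H^2\qquad(u\in H).
\end{equation}

The following property of shape sets is used only in Sections 6 and 7. Let $\|w\|_{(k)}=\max_{j\le k}\|w^{(j)}\|_\infty$ be the norm of $W^{k,\infty}(0,1)$.

\begin{prop}\label{interior}
If a shape set $C$ contains a non-affine function, there are a polynomial $g$ and $\varrho>0$ such that $g+w\in C$ whenever $\|w\|_{(2)}\le\varrho$.
\end{prop}

\begin{proof}
Let $u\in C$ be non-affine and $l=\pi_{\{0,1\}}u$. After replacing $C$ by $-C$ if necessary, $u(t)>l(t)$ for some $t$. Then $T=\pi_{\{0,t,1\}}u\in C$ is concave. Fix $\eta>0$ such that $l+\eta x(1-x)\le T$.

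If $f\in C$ is concave and piecewise linear, and $p$ is affine with $p\ge f$ at $0$ and $1$, then $\min(f,p)$ is an interpolant of $f$ and so belongs to $C$. Let $w(0)=w(1)=0$ and $-2\eta\le w''\le0$. Then $l+w\le T$. Cutting $T$ successively by tangents of $l+w$ gives elements of $C$ that converge uniformly to $l+w$. Hence $l+w\in C$.

By (\ref{C3}) and closedness, $C$ contains all the constants $u(x)$. By (\ref{C3}) and (\ref{C2}), it contains a nonconstant affine function. It therefore contains a neighbourhood of some $l_0$ in the plane of affine functions. Taking midpoints shows that $g=\frac12\big(l_0+l+\frac\eta2x(1-x)\big)$ has the required property.
\end{proof}

\section{Discretization and Shape-Preserving Reconstruction}

Let $\Delta_N=\{0=t_0<\dots<t_N=1\}$ have mesh $\delta=\delta_N$, and put $\pi_N=\pi_{\Delta_N}$ and $H_N=\pi_N(E)$. We assume throughout that $\Gamma_N=(K(t_i,t_j))_{i,j}$ is invertible, which is automatic under (\ref{K}). As in \cite{BG}, for $v\in H_N$ with vector of nodal values $c_v$, set
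\[
\|v\|_{H_N}^2=c_v^\top\Gamma_N^{-1}c_v,\qquad J_N(v)=\|v\|_{H_N}^2+R(v),\qquad
\rho_Nv=\sum_{j=0}^N(\Gamma_N^{-1}c_v)_jK(\cdot,t_j).
\]
Then $\rho_N:H_N\to H$ is an isometry, $\pi_N\rho_N$ is the identity, and $\Pi_N=\rho_N\pi_N$ is the orthogonal projection of $H$ onto the span of the $K(\cdot,t_j)$. Under (\ref{C1}) and (\ref{C2}), $J_N$ has a unique minimizer $\uh_N$ on $H_N\cap C$.

To compare the two problems inside $H$, define
\[
u_N^*=\rho_N\uh_N,\qquad J_N^*(u)=\|u\|_H^2+R(\pi_Nu),\qquad C_N^*=\{u\in H:\pi_Nu\in C\}\supset H\cap C .
\]

\begin{prop}\label{gap}
Assume (\ref{C1}) and (\ref{C2}). Then $u_N^*$ minimizes $J_N^*$ on $C_N^*$, with minimum $J_N(\uh_N)$. If
\begin{equation}\label{two}
J_N^*(\uh)\le J(\uh)+\eta\quad\text{and}\quad J_N(\uh_N)\ge J(\uh)-\eta,
\end{equation}
then $|J_N(\uh_N)-J(\uh)|\le\eta$, $\|u_N^*-\uh\|_H^2\le2\eta$ and
\[
\|\uh_N-\uh\|_E\le\big(2\eta\max_xK(x,x)\big)^{1/2}+\|\pi_N\uh-\uh\|_E .
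\]
\end{prop}

\begin{proof}
The first claim follows from $J_N^*(u)=J_N(\pi_Nu)+\|u-\Pi_Nu\|_H^2$. As $\uh$ belongs to the convex set $C_N^*$, expanding $J_N^*$ at its minimizer gives $\|\uh-u_N^*\|_H^2\le J_N^*(\uh)-J_N(\uh_N)$. This yields the next two bounds. For the last one, write $\uh_N-\uh=\pi_N(u_N^*-\uh)+\pi_N\uh-\uh$.
\end{proof}

We thus need to map $C_N^*$ into $H\cap C$ at a small cost in energy. Extend the grid to $\RR$ by the nodes $-j\delta$ and $1+j\delta$, $j\ge1$, and keep the notation $\pi_N$. Let $\chi$ be the indicator of $I=(-\frac12,\frac12)$, and write $f_r=r^{-1}f(\cdot/r)$ for a probability density $f$. Let $\mathcal P_M$ be the polynomials of degree at most $M$, where $M\ge2$ is fixed. Under (\ref{K}) we take $M=\max(2,\lceil s\rceil)$. The first step is a positive quadrature rule on the grid.

\begin{prop}\label{quad}
There is $L_0\ge2$, depending only on $M$, with the following property. For $r\ge L_0\delta$ there are polynomials $p_x\in\mathcal P_M$, continuous in $x\in\RR$, with $|p_x|\le\frac12$ on $I$, such that
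\[
A_ru(x):=\int_I(\pi_Nu)(x+rt)\,(1+p_x(t))\,dt
\]
equals $\chi_r*u(x)$ for all $u\in\mathcal P_M$. Moreover, for $0<\gamma\le1$ and a constant $c_M$ depending only on $M$,
\begin{equation}\label{BH}
|A_ru(x)-\chi_r*u(x)|\le c_M(\delta/r)^\gamma\inf_{f\in\mathcal P_M}\|u(x+r\,\cdot)-f\|_{C^{0,\gamma}[-1,1]} .
\end{equation}
\end{prop}

\begin{proof}
Let $\pi'$ be linear interpolation at the points $(t_j-x)/r$, whose mesh is $\delta/r\le\frac12$. Exactness on $\mathcal P_M$ means that
\[
\int_I(\pi'f)\,p_x=\int_I(f-\pi'f)\qquad(f\in\mathcal P_M).
\]
In an $L^2(I)$-orthonormal basis of $\mathcal P_M$, this system has matrix $\mathrm{Id}+O(\delta/r)$ and right-hand side $O(\delta/r)$, both continuous in $x$. For large $L_0$ it has a unique solution, and $\sup_I|p_x|=O(\delta/r)$. With $U=u(x+r\,\cdot)-f$, the error in (\ref{BH}) equals $\int_I(\pi'U-U)+\int_I(\pi'U)p_x$, which gives the estimate.
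\end{proof}

Let $\Lambda(t)=(1-|t|)_+$, let $\phi$ be a $C^\infty$ probability density supported in $[-1,1]$, and put $\theta=\phi*\Lambda$. For $L_0\delta\le r\le\frac1{12}$ and $u$ continuous on $\RR$, define
\begin{equation}\label{Qr}
Q_ru(x)=(\theta_r*A_ru)\big(3r+(1-6r)x\big).
\end{equation}

\begin{prop}\label{shape} {\bf Preservation of shape.}
Let $C$ be a shape set. If $(\pi_Nu)|_{[0,1]}\in C$, then $(Q_ru)|_{[0,1]}\in C$.
\end{prop}

\begin{proof}
Put $v=(\pi_Nu)|_{[0,1]}$. Fix $\tau\in[0,r)$ and let $Z=(\tau+r\mathbb Z)\cap[r/2,1-r/2]$. For $z\in Z$ we have $A_ru(z)=\int v\,dq$, where the measure $q$ has a positive density on $I_z=(z-r/2,z+r/2)$. By exactness on affine functions, $q$ is a probability measure with mean $z$.

We use the classical decomposition of $q$ into two-point laws with mean $z$, familiar from Skorokhod embedding. For $a<z<b$ let
\[
v_{a,b}=\frac{(b-z)v(a)+(z-a)v(b)}{b-a},
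\]
and put $\kappa=\int_{b>z}(b-z)\,dq(b)=\int_{a<z}(z-a)\,dq(a)$. Then
\[
\iint_{a<z<b}(b-a)\,v_{a,b}\,dq(a)dq(b)=\kappa\int v\,dq,\qquad\iint_{a<z<b}(b-a)\,dq(a)dq(b)=\kappa .
\]
By the mean value theorem, $A_ru(z)=v_{a_z,b_z}$ for some $a_z<z<b_z$ in $I_z$.

The intervals $I_z$ are disjoint, so $a_z$ and $b_z$ are consecutive points of $\Delta=\{0,1\}\cup\{a_z,b_z:z\in Z\}$. Hence $g_\tau=\pi_{Z\cup\{0,1\}}\pi_\Delta v$ takes the value $A_ru(z)$ at each $z\in Z$. It belongs to $C$ by (\ref{C2}), and
\[
g_\tau(y)=\sum_{z\in\tau+r\mathbb Z}A_ru(z)\,\Lambda\Big(\frac{y-z}r\Big)\qquad(2r\le y\le1-2r).
\]
The mean of the right-hand side over $\tau$ is $\Lambda_r*A_ru(y)$. By (\ref{C3}), the function $x\mapsto g_\tau(3r-t+(1-6r)x)$ belongs to $C$ for $|t|\le r$, and by the last display it depends continuously on $(\tau,t)$. Its mean with respect to $r^{-1}d\tau\,\phi_r(t)dt$ is $Q_ru$. We conclude because $C$ is closed and convex.
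\end{proof}

\section{Convergence Result}

In this section $K$ satisfies (\ref{K}). For $u\in\HH$ and a weight $m\ge0$, write
\[
D_u(m)=\int m(\xi)\frac{|\F u(\xi)|^2}{S(\xi)}\,d\xi,\qquad\text{and put}\qquad\mu_r(\xi)=\min(1,r\jx).
\]
Two energy estimates lead to the theorem. The first concerns a single scale $r$.

\begin{prop}\label{one}
There is $c_0>0$, depending only on $K$, such that for $u\in\HH$ and $L_0\delta\le r\le\frac1{12}$ we have $Q_ru\in\HH$ and
\[
\|Q_ru\|^2\le(1+cr)\|u\|^2-c_0D_u(\mu_r^2)+c\,(\delta/r)^{\beta/2}D_u(\mu_r^{1+\beta}).
\]
\end{prop}

\begin{proof}
Put $\zeta=A_ru-\chi_r*u$ and $\psi=\theta*\chi$, so that $\theta_r*A_ru=\psi_r*u+\theta_r*\zeta$. Let $B^2=D_u(\mu_r^{1+\beta})\le\|u\|^2$. Since $1+\beta=\min(2s,2)$, both $D_u(\mu_r^2)$ and $D_u(\mu_r^{2s})$ are at most $B^2$.

Let $V$ be the Hilbert space $W^{s,2}(-1,1)/\mathcal P_M$, complexified. As $W^{s,2}(-1,1)$ embeds in $C^{0,\beta/2}[-1,1]$, estimate (\ref{BH}) gives $|\zeta(x)|\lesssim(\delta/r)^{\beta/2}\|u(x+r\,\cdot)\|_V$. We also have
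\[
\|e^{i\omega\,\cdot}\|_V\lesssim|\omega|^s\min(1,|\omega|),
\]
where for $|\omega|\le1$ we subtract the Taylor polynomial of degree $M\ge s$. Plancherel's theorem for $V$-valued functions gives
\[
\int\|u(x+r\,\cdot)\|_V^2\,dx=2\pi\int\|e^{ir\xi\,\cdot}\|_V^2\,|\F u(\xi)|^2d\xi\lesssim r^{2s}D_u(\mu_r^2).
\]
Therefore $\|\zeta\|_{L^2}\lesssim(\delta/r)^{\beta/2}r^sB$.

Since $\theta\in C_c^\infty$, we have $|\F\theta(r\xi)|\,S(\xi)^{-1/2}\lesssim r^{-s}\mu_r(\xi)^s$. It follows that
\[
\|\theta_r*\zeta\|\lesssim r^{-s}\|\zeta\|_{L^2}\lesssim(\delta/r)^{\beta/2}B
\]
and, by the Cauchy--Schwarz inequality,
\[
|\langle\psi_r*u,\theta_r*\zeta\rangle|\lesssim r^{-s}\|\zeta\|_{L^2}D_u(\mu_r^{2s})^{1/2}\lesssim(\delta/r)^{\beta/2}B^2 .
\]
The squared modulus of the characteristic function of $\psi$ is at most $\big(\frac{\sin(\omega/2)}{\omega/2}\big)^2\le1-2c_0\min(1,\omega^2)$, for some $c_0>0$. As $\mu_r^2\le2\min(1,r^2\xi^2)+2r^2$, we get
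\[
\|\psi_r*u\|^2\le(1+2c_0r^2)\|u\|^2-c_0D_u(\mu_r^2).
\]
These three estimates give the asserted inequality with $\theta_r*A_ru$ in place of $Q_ru$, and they show that $\|\theta_r*A_ru\|\lesssim\|u\|$. By (\ref{dil}), the change of variable in (\ref{Qr}) multiplies the squared norm by at most $(1-6r)^{-1}\le1+12r$.
\end{proof}

For $\nu<1/2$, the last term in Proposition \ref{one} is not dominated by the negative one. Averaging over dyadic scales makes them comparable. With suitable weights, the energy that is left over also controls the change in the values of $u$.

\begin{prop}\label{key}
There are $\delta_0,c_1>0$, depending only on $K$, with the following property. For every subdivision with $\delta\le\delta_0$ there is a linear map $Q:H\to H$ such that $Q(C_N^*)\subset C$ for every shape set $C$, and
\begin{equation}\label{energy}
\|Qu\|_H^2+\frac{d(u)^2}{c_1\delta^\beta}\le(1+c_1\delta)\|u\|_H^2,\qquad\text{where }d(u)=\|Qu-u\|_E+\|\pi_Nu-u\|_E .
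\end{equation}
\end{prop}

\begin{proof}
Suppose first that $\nu=1/2$. The norm of the exponential kernel is
\[
2A\|u\|_H^2=u(0)^2+u(1)^2+\int_0^1(\ell\,u'^2+\ell^{-1}u^2).
\]
Take $Q=\pi_N$ and put $w=u-\pi_Nu$. Then (\ref{energy}) follows from
\[
\|(\pi_Nu)'\|_{L^2}^2=\|u'\|_{L^2}^2-\|w'\|_{L^2}^2,\qquad\|w\|_E^2\le\delta\|w'\|_{L^2}^2,\qquad\|w\|_{L^2}\le\delta\|u'\|_{L^2}.
\]

Now let $\nu\ne1/2$ and fix $0<\alpha<\min(\beta,|2\nu-1|)$. Put $h=L\delta$, where $L\ge L_0$ is chosen below, and let $\delta_0=1/(12L)$. Until $L$ is chosen, all constants are independent of it. Let $r_j=2^jh$ for $0\le j\le j_0$, where $\frac1{24}<r_{j_0}\le\frac1{12}$. Define
\[
w_j=W^{-1}\big(h\,r_j^{\alpha-1}+(h/r_j)^{1+\alpha}\big),
\]
with $W$ such that $\sum_jw_j=1$. Then
\begin{equation}\label{weights}
1\le W\le4,\qquad\sum_jw_jr_j\lesssim h,\qquad w_j\le2^{1+\alpha}w_{j+1}.
\end{equation}
Identify $u\in H$ with its minimal extension, and let $Qu$ be the restriction of $\sum_jw_jQ_{r_j}u$ to $[0,1]$. Proposition \ref{shape} gives $Q(C_N^*)\subset C$.

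Put $m=\sum_jw_j\mu_{r_j}^2$ and $m'=\sum_jw_j\mu_{r_j}^{1+\beta}$. We claim that $m'\lesssim m$. If $h\jx>1$, then $m(\xi)=m'(\xi)=1$. Otherwise let $k$ be the largest index with $r_k\jx\le1$. Then $r_k\jx\ge\frac1{24}$, and so
\begin{equation}\label{mlow}
m(\xi)\gtrsim w_k\asymp h\jx^{1-\alpha}+(h\jx)^{1+\alpha}\qquad(h\jx\le1).
\end{equation}
The terms with $j>k$ are the same in $m$ and $m'$. By (\ref{weights}), the other terms of $m'$ add up to at most $w_k\sum_{j\le k}2^{-(k-j)(\beta-\alpha)}\lesssim w_k$. This proves the claim.

Convexity of the squared norm and Proposition \ref{one} now give
\[
\|Qu\|_H^2\le(1+ch)\|u\|_H^2-(c_0-cL^{-\beta/2})D_u(m).
\]
Fix $L$ so that $cL^{-\beta/2}\le c_0/2$. It remains to prove $d(u)^2\lesssim h^\beta D_u(m)$.

Let $\Omega=\int\mu_h|\F u|$. If $r\ge h$ and $|x-x'|\le6r$, then $|u(x)-u(x')|\le6(r/h)\Omega$. For $x\in[0,1]$, the number $Q_ru(x)$ is an average of values of $u$ at distance at most $6r$ from $x$. The same holds for $\pi_Nu(x)$ with distance at most $h$. So (\ref{weights}) gives $d(u)\lesssim\Omega$, while
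\[
\Omega^2\le D_u(m)\int\frac{\mu_h^2}m\,S\,d\xi .
\]
The region $h\jx>1$ contributes $O(h^{2\nu})$ to the last integral. On its complement, (\ref{mlow}) gives
\[
\mu_h^2/m\lesssim\min\big(h\jx^{1+\alpha},\,(h\jx)^{1-\alpha}\big).
\]
If $\nu>1/2$, the first bound yields a contribution $O(h)$, because $2\nu-\alpha>1$. If $\nu<1/2$, the second yields $O(h^{2\nu})$, because $2\nu+\alpha<1$. The integral is $O(h^\beta)$ in both cases.
\end{proof}

\begin{theorem}\label{main}
Let $K$ satisfy (\ref{K}). There is $c$, depending only on $K$, such that for every shape set, all data $(x_i,y_i)_{i\le n}$, every $\sigma>0$ and every subdivision,
\begin{equation}\label{mainbound}
\|\uh_N-\uh\|_E^2+\|\rho_N\uh_N-\uh\|_H^2+|J_N(\uh_N)-J(\uh)|\le c\Big(1+\frac n{\sigma^2}\Big)J(\uh)\,\delta_N^{\min(2\nu,1)} .
\end{equation}
In particular $\alpha_N=\operatorname{dist}_H(\rho_N\uh_N,H\cap C)=O(\delta_N^{\min(\nu,1/2)})$.
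\end{theorem}

\begin{proof}
Put $\varepsilon=4c_1(1+n/\sigma^2)\delta^\beta$. By (\ref{holder}), $\|\pi_N\uh-\uh\|_E^2\lesssim\delta^\beta J(\uh)$. In view of Proposition \ref{gap}, it is enough to prove (\ref{two}) with $\eta=c\,\varepsilon J(\uh)$.

If $\varepsilon>1$ or $\delta>\delta_0$, then $\varepsilon\gtrsim1$. In this case (\ref{two}) follows from $J_N\ge0$ and
\[
R(\pi_N\uh)\le2R(\uh)+2n\sigma^{-2}\|\pi_N\uh-\uh\|_E^2 .
\]

Otherwise take $Q$ from Proposition \ref{key} and put $G(u)=d(u)^2/(2c_1\delta^\beta)$. For $u\in H$ and any $f,g\in\{u,Qu,\pi_Nu\}$, we have $\|f-g\|_E\le d(u)$, and therefore
\begin{equation}\label{R}
R(f)\le(1+\varepsilon)R(g)+\frac{2n}{\varepsilon\sigma^2}d(u)^2\le(1+\varepsilon)R(g)+G(u).
\end{equation}
By (\ref{energy}), $\|Qu\|_H^2+2G(u)\le(1+\varepsilon)\|u\|_H^2$. Adding (\ref{R}) with $f=Qu$, we obtain
\[
J(Qu)+G(u)\le(1+\varepsilon)\min\{J(u),J_N^*(u)\}.
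\]
For $u\in C_N^*$ we have $Qu\in H\cap C$, so $J(Qu)\ge J(\uh)$. The choice $u=u_N^*$ gives $J(\uh)\le(1+\varepsilon)J_N(\uh_N)$. The choice $u=\uh$ gives $G(\uh)\le\varepsilon J(\uh)$, and then (\ref{R}) yields $J_N^*(\uh)\le(1+2\varepsilon)J(\uh)$. Thus (\ref{two}) holds with $\eta=2\varepsilon J(\uh)$.
\end{proof}

\section{Optimality of the Rate}

In this section $K$ is a Mat\'ern kernel. The rate stops improving at $\nu=1/2$ because of a boundary effect, which is already present for the constant function $1\in H$.

\begin{prop}\label{boundary}
Let $\nu>1/2$.
\begin{itemize}
\item[(a)] If $z\in H$, $z(0)=0$ and $0<\tau\le1$, then $|(1,z)_H|\lesssim\tau^{1/2-\nu}\,\TV(z)+\tau^{1/2}\|z\|_H$.
\item[(b)] For all small $r>0$ there is $z_r\in H$, vanishing on $[0,1-r]$, such that
\[
\|z_r\|_H\lesssim r^{1/2},\qquad\TV(z_r)\lesssim r^{\nu+1/2},\qquad-(1,z_r)_H\gtrsim r .
\]
\end{itemize}
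\end{prop}

\begin{proof}
Let $f$ be the minimal extension of $1$. Then $(1,z)_H=\langle f,z\rangle$ for any extension of $z$ in $\HH$. By (\ref{dil}) and the form of $S$, the function $F(b)=\|f(b\,\cdot)\|^2$ is of class $C^2$ on $(0,\infty)$.

Let $b=1-r\in[\frac12,1)$. Both $f(b\,\cdot)$ and $f(r+b\,\cdot)$ equal $1$ on $[0,1]$ and have squared norm $F(b)$. Since $f\perp\HH_0$, each is at squared distance $F(b)-F(1)$ from $f$. Dilations of ratio in $[1,2]$ are uniformly bounded on $\HH$, so
\begin{equation}\label{shift}
\|f(r+\cdot)-f\|^2+\|f(\cdot/b)-f\|^2\lesssim F(1-r)-F(1)\lesssim r .
\end{equation}

(a) By (\ref{shift}), the integral of $|\F f|^2/S$ over the block $T\le\jx<2T$ is $O(1/T)$, for $T=1,2,4,\dots$. Extend $z$ by higher-order reflection and a cutoff, an operation that is bounded in both $W^{s,2}$ and $W^{1,1}$. Then $\|z\|\lesssim\|z\|_H$ and $|\F z(\xi)|\lesssim\TV(z)/\jx$. The block therefore contributes at most $cT^{-1/2}\min(T^\nu\,\TV(z),\|z\|_H)$ to $|\langle f,z\rangle|$. Sum the first bound over $T\le1/\tau$ and the second over $T>1/\tau$.

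(b) We first show that $F'(1)<0$. Otherwise (\ref{shift}) gives $\|f(r+\cdot)-f\|=O(r)$, so that $f'\in\HH$, and clearly $f'\in\HH_0$. For $\varphi\in C_c^\infty(\RR\setminus[0,1])$ we have $\langle f',\varphi\rangle=-\langle f,\varphi'\rangle=0$. Such $\varphi$ are dense in $\HH_0$: translate the left and right parts of a function outwards, then mollify and truncate. Hence $f'=0$ and $f=1$ on $\RR$, which contradicts $f\in L^2$.

Set $z_r=f(\cdot/b)-f$. It vanishes on $[0,1-r]$, its norm is $O(r^{1/2})$ by (\ref{shift}), and for small $r$
\[
2\langle f,z_r\rangle\le F(1/b)-F(1)\le\tfrac12F'(1)\,r .
\]
The function $Z(t)=z_r(1+rt)$ vanishes on $(-2,-1)$. As $s>1$, Poincar\'e's inequality on $(-2,0)$ and scaling give
\[
\TV(z_r)=\int_{-1}^0|Z'|\lesssim\Big(\int|\xi|^{2s}|\F Z|^2\Big)^{1/2}\lesssim r^\nu\|z_r\|\lesssim r^{\nu+1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp}
Let $K$ be a Mat\'ern kernel of any smoothness $\nu>0$. Take $\sigma=1$ and the uniform grid, with $\delta=1/N$.
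\begin{itemize}
\item[(i)] For every large $N$ there are a shape set and at most three observations such that $J(\uh)\lesssim1$ and $\|\uh_N-\uh\|_E\gtrsim\delta^{\beta/2}$.
\item[(ii)] There are a shape set and one observation, both independent of $N$, such that $\|\rho_N\uh_N-\uh\|_H\gtrsim\delta^{\beta/2}$ for all large odd $N$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\kappa>0$ let $\mathcal K_\kappa=\{w\in E:\TV(w)\le\kappa\min w\}$, a closed convex cone of nonnegative functions. The operations in (\ref{C2}) and (\ref{C3}) neither increase $\TV(w)$ nor decrease $\min w$. So $\mathcal K_\kappa$ and $1+\mathcal K_\kappa$ are shape sets.

We use the following elementary fact. If $\LL$ is linear, $|\cdot|_*$ is a Hilbert norm and $\wh$ minimizes $2\LL(w)+|w|_*^2$ over a cone, then optimizing along rays gives
\begin{equation}\label{cone}
|\wh|_*^2=-\LL(\wh),\qquad|\wh|_*\ge-\LL(w)/|w|_*\quad\text{for all }w\ne0\text{ in the cone}.
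\end{equation}
In the continuous problems below, $|w|_*^2=\|w\|_H^2+\sum_iw(x_i)^2$.

\medskip\noindent\emph{Case $\nu\le1/2$.}
Let $\varphi$ be a smooth function supported in $[0,1]$ that increases to $\varphi(\frac12)=1$ and then decreases. Then $\|\varphi(\cdot/\delta)\|\lesssim\delta^{-\nu}$.

For (i), take $C=\mathcal K_\kappa$ with $\kappa=\delta^\nu$, the points $0,\delta/2,\delta$ and the values $-1,2,-1$. Then
\[
J(w)=6+2\LL(w)+|w|_*^2,\qquad\LL(w)=w(0)-2w(\delta/2)+w(\delta),
\]
and $J(\uh)\le6$. Since $\LL$ vanishes on $H_N$, we have $\uh_N=0$. The function $w=1+\frac\kappa2\varphi(\cdot/\delta)\in C$ satisfies $\LL(w)=-\kappa$ and $|w|_*\lesssim1$. By (\ref{cone}),
\[
\kappa^2\lesssim|\uh|_*^2=-\LL(\uh)\le\TV(\uh)\le\kappa\min\uh .
\]
Hence $\min\uh\gtrsim\delta^\nu$.

For (ii), take $C=E$ and $(x_1,y_1)=(\frac12,1)$, so that $\uh$ is a fixed positive multiple of $K(\cdot,\frac12)$. Translate $\varphi(\cdot/\delta)$ to the middle cell of the grid and call the result $z$. Then $(\uh-\rho_N\uh_N,z)_H=(\uh,z)_H\gtrsim1$, while $\|z\|_H\lesssim\delta^{-\nu}$.

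\medskip\noindent\emph{Case $\nu>1/2$.}
Let $r=\vartheta\delta$, with $\vartheta\in(0,1)$ to be fixed. Until then, constants do not depend on $\vartheta$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Theta_j(x)=\Theta((x-t_j)/\delta)$. The Fourier transform of the extension $\Theta_j-\Theta_j(\cdot-2)$ is $O(\jx^{-1}|\F(\Theta')(\delta\xi)|)$, so $\|\Theta_j\|_H\lesssim\delta^{-\nu}$. Put also $g=1-\Pi_N1$. Theorem \ref{main} with $C=\{1\}$ gives $\|g\|_H^2\lesssim\delta$.

For (i), take $C=1+\mathcal K_\kappa$ with $\kappa=r^\nu$, and the single observation $x_1=0$, $y_1=1+\|1\|_H^2$. Then $J(\uh)\le J(1)\lesssim1$ and
\[
J(1+w)=J(1)+2\LL(w)+|w|_*^2,\qquad\LL(w)=(1,w-w(0))_H .
\]
Let $\wh=\uh-1$. By Proposition \ref{boundary}(b), $z_r+Br^{1/2}\in\mathcal K_\kappa$ for a large enough constant $B$, and (\ref{cone}) gives $|\wh|_*\gtrsim r^{1/2}$. Since $\TV(\wh)\le r^\nu\wh(0)$, part (a) gives
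\[
|\wh|_*^2=-\LL(\wh)\le c\,\tau^{1/2-\nu}r^\nu\wh(0)+c\,\tau^{1/2}|\wh|_* .
\]
Choose for $\tau$ a small constant multiple of $r$, so that the last term is at most $\frac12|\wh|_*^2$. We obtain
\begin{equation}\label{cont}
\wh(0)\gtrsim r^{1/2}=\vartheta^{1/2}\delta^{1/2}.
\end{equation}

In the discrete problem, $\wh_N=\uh_N-1$ minimizes $2\LL_N(w)+\|w\|_{H_N}^2+w(0)^2$ on $H_N\cap\mathcal K_\kappa$, where $\LL_N(w)=(1,w)_{H_N}-\|1\|_H^2w(0)$. For $w$ in this cone let
\[
z=\sum_{j<N}(w(t_{j+1})-w(t_j))\Theta_j .
\]
Then $z(0)=0$, $\pi_Nz=w-w(0)$, $\TV(z)\le\kappa w(0)$ and $\|z\|_H\lesssim\delta^{-\nu}\kappa w(0)$. As $(1,w)_{H_N}=(\Pi_N1,z+w(0))_H$, part (a) with $\tau=\delta$ gives
\[
|\LL_N(w)|=\big|(1,z)_H-(g,z)_H-w(0)\|g\|_H^2\big|\lesssim(\kappa\delta^{1/2-\nu}+\delta)\,w(0).
\]
By (\ref{cone}), $\wh_N(0)^2\le-\LL_N(\wh_N)$, and so $\wh_N(0)\lesssim\vartheta^\nu\delta^{1/2}+\delta$. Compare this with (\ref{cont}). Since $\nu>1/2$, a small fixed $\vartheta$ gives $\uh(0)-\uh_N(0)\gtrsim\delta^{1/2}$ for large $N$.

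For (ii), take $C=\{1\}$, so that $\uh-\rho_N\uh_N=g$. The function $z=z_r-z_r(1)\Theta_{N-1}$ vanishes at all nodes, so $(g,z)_H=(1,z)_H$. By Proposition \ref{boundary},
\[
\|z\|_H\lesssim r^{1/2},\qquad|z_r(1)\,(1,\Theta_{N-1})_H|\lesssim\vartheta^{\nu-1/2}r .
\]
For a small fixed $\vartheta$ we get $-(g,z)_H\gtrsim r$, and hence $\|g\|_H\gtrsim\delta^{1/2}$.
\end{proof}

\section{Other Kernels}

We now drop (\ref{K}). The assumptions of \cite{GBL} then allow arbitrarily slow convergence, even for monotonicity with one observation at a node.

\begin{prop}\label{slow}
Let $C$ be the cone of nondecreasing functions, let $n=1$ and $x_1=y_1=\sigma=1$, and use the uniform grids with $N=2^m$. For every sequence $\epsilon_m\to0$ there is a Lipschitz, strictly positive definite kernel such that $\uh_N(1)-\uh(1)\ge\epsilon_m$ for all large $m$.
\end{prop}

\begin{proof}
Let $f=6$ on $[0,\frac12)$ and $-2\le f\le-1$ on $[\frac12,1]$. Put $W(x)=\int_0^xf$ and
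\[
K(x,x')=1+\min(x,x')+W(x)W(x').
\]
By the formula for a sum of kernels \cite{Aron},
\[
\|u\|_H^2=u(0)^2+\min_{b\in\RR}\Big\{b^2+\int_0^1(u'-bf)^2\Big\}.
\]
Minimizing over interpolants shows that $\|\cdot\|_{H_N}$ is given by the same formula, with $f$ replaced by its cellwise mean $f_N$.

The smoothing problem is convex in $(u(0),u',b)$. With $\lambda=1-u(1)$, its optimality conditions are
\[
u(0)=\lambda,\qquad u'=(bf+\lambda)_+,\qquad b=\int_0^1f\,(u'-bf).
\]
Let $P=\int_{1/2}^1f^2\in[\frac12,2]$ and $q=\frac32+\frac9{1+P}$. The conditions hold with $\lambda=1/(1+q)$ and $b=3\lambda/(1+P)$: indeed $b\ge\lambda$, so $u'=0$ on $[\frac12,1]$. Thus $\uh(1)=q/(1+q)$. The same computation applies to $f_N$. Hence, for an absolute constant $c>0$,
\[
\uh_N(1)-\uh(1)\ge c\int_{1/2}^1(f^2-f_N^2)=c\,\|f-f_N\|_{L^2}^2 .
\]

Choose increasing integers $m_j\ge j+1$, $j\ge1$, such that $\epsilon_m\le c\,2^{-j-4}$ for $m>m_j$. On $[1-2^{-j},1-2^{-j-1})$, let $f$ alternate between $-1$ and $-2$ on consecutive dyadic intervals of length $2^{-m_j-1}$. For $m\le m_j$, this interval contributes at least $2^{-j-3}$ to $\|f-f_N\|_{L^2}^2$. So for $m_j<m\le m_{j+1}$ the error is at least $c\,2^{-j-4}\ge\epsilon_m$.
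\end{proof}

In this example $J(\uh)-J(u_N^*)=\uh_N(1)-\uh(1)$, by (\ref{cone}). As $J$ is Lipschitz on bounded subsets of $H$, the sequence $\alpha_N$ also decays arbitrarily slowly.

A rate is restored when $C$ has an interior point. We combine the standard device of moving towards a strictly feasible point (compare \cite{Still,AS}) with Proposition \ref{shape}.

\begin{theorem}\label{general}
Let $k\in\{0,1,2\}$ and $0<\beta\le1$. Suppose that the derivatives $\partial_x^i\partial_{x'}^jK$, $0\le i,j\le k$, exist and are $\beta$-H\"older on $[0,1]^2$. Assume (\ref{C1}), (\ref{C2}) and, if $k=2$, (\ref{C3}). Suppose that there are $g\in H$ and $\varrho>0$ such that $g+w\in C$ whenever $\|w\|_{(k)}\le\varrho$. Then the left-hand side of (\ref{mainbound}) is $O(\delta_N^\beta)$ as $\delta_N\to0$.
\end{theorem}

\begin{proof}
Here constants may depend on everything except the grid. The norms $\|u_N^*\|_H^2\le J_N^*(g)$ are bounded. For $w\in H$ with $\|w\|_{(k)}\le\varrho$ we have $g\pm w\in C_N^*$, so
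\[
(J_N^*)'(u_N^*)(g\pm w-u_N^*)\ge0 .
\]
The derivative of the data term in the direction $w$ is $O(\|w\|_E)$. It follows that $|(u_N^*,w)_H|\le c\|w\|_{(k)}$ for all $w\in H$. Take $w=\partial_x^kK(x,\cdot)-\partial_x^kK(x',\cdot)$ and use the reproducing property for derivatives. This shows that $u_N^*$ is bounded in $C^{k,\beta}[0,1]$. The same argument gives $\uh\in C^{k,\beta}[0,1]$. Consequently $\|\pi_N\uh-\uh\|_E=O(\delta^\beta)$, and $J_N^*-J=O(\delta^\beta)$ at both $u_N^*$ and $\uh$.

Next we find $v\in C$ with $\|v-u_N^*\|_{(k)}\le\eta:=c\,\delta^\beta$. For $k\le1$ take $v=\uh_N$. For $k=2$, let $u$ be a bounded extension of $u_N^*$ in $C^{2,\beta}(\RR)$, and take $v=Q_ru$ with $M=2$ and $r=L_0\delta$. By (\ref{BH}) and Taylor's formula, $A_ru-\chi_r*u=O(r^{2+\beta})$ uniformly. Hence $\theta_r*A_ru-u=O(r^\beta)$ in $C^2$. The change of variable in (\ref{Qr}) adds an error $O(r^\beta)$ in $C^2[0,1]$.

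The function
\[
\frac{\varrho\,u_N^*+\eta\,g}{\varrho+\eta}=\frac\varrho{\varrho+\eta}\,v+\frac\eta{\varrho+\eta}\Big(g+\frac\varrho\eta(u_N^*-v)\Big)
\]
belongs to $H\cap C$ and is at distance $O(\eta)$ from $u_N^*$ in $H$. So $J(\uh)\le J_N(\uh_N)+O(\delta^\beta)$, and Proposition \ref{gap} applies.
\end{proof}

With $k=0$, this gives the error $O(\delta_N^{\beta/2})$ for every $\beta$-H\"older kernel under the constraint $a\le u\le b$, provided that some element of $H$ satisfies both bounds strictly.

With $k=2$, Proposition \ref{interior} supplies the interior point whenever $C$ contains a non-affine function and $H$ is dense in $C^2[0,1]$. Density holds for the Gaussian kernel: a distribution $\lambda$ supported in $[0,1]$ that annihilates $H$ satisfies $\int|\F\lambda|^2S=0$, and so is zero. For that kernel the error is therefore $O(\delta_N^{1/2})$ for all such shape sets.

\section{Stochastic Correspondence}

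Let $U$ be a centered Gaussian process with covariance $K$, and let $U_N=\pi_NU$. The observations are $Y_i=U_N(x_i)+\mathcal E_i$, where the $\mathcal E_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $U$. The identification of the mode below is due to Bay and Grammont \cite{BG}, who assume that the conditioning event has positive probability. We check this assumption and add the error bound.

\begin{theorem}
Let $K$ satisfy (\ref{K}), and let $C$ be a shape set containing a non-affine function. For every subdivision, $P(U_N\in C\mid Y=y)>0$. The law of $U_N$ given $Y=y$ and $U_N\in C$ has the unique mode $\uh_N$, and
\[
\|\uh_N-\uh\|_E\le c\,\Big(1+\frac n{\sigma^2}\Big)^{1/2}J(\uh)^{1/2}\,\delta_N^{\min(\nu,1/2)},
\]
where $c$ depends only on $K$. If $0\in C$, then $J(\uh)$ may be replaced by $\sigma^{-2}\sum_iy_i^2$.
\end{theorem}

\begin{proof}
The nodal values of $U_N$ have law $\mathcal N(0,\Gamma_N)$. By Bayes' formula, the law of $U_N$ given $Y=y$ has a Lebesgue density on $H_N$ proportional to $\exp(-J_N/2)$. The map $\pi_N:W^{2,\infty}(0,1)\to H_N$ is onto, hence open. By Proposition \ref{interior} and (\ref{C2}), $H_N\cap C$ has nonempty interior, and so has positive probability. The constrained density is proportional to $\mathbf 1_C\exp(-J_N/2)$, whose only maximizer is $\uh_N$. The bound is Theorem \ref{main}, and $J(\uh)\le J(0)$ when $0\in C$.
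\end{proof}

\section{Conclusion}

For Mat\'ern kernels, the worst-case distance over shape sets between the discrete MAP estimator and the constrained smoothing function has exact order $\delta_N^{\min(\nu,1/2)}$. This settles the decay of $\alpha_N$ for these kernels and constraints, while Proposition \ref{slow} shows that H\"older continuity of the kernel cannot suffice in general.

Two questions remain. First, the sets in Theorem \ref{sharp}(i) depend on $N$, so a fixed problem may converge faster in the supremum norm, although in general not in the RKHS norm. Second, (\ref{C3}) excludes constraints that depend on the position, such as $u(0)=0$, and we do not know whether Theorem \ref{main} holds without it.

\end{document}
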